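\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}{Theorem}[section]
\newtheorem{prop}[Th]{Proposition}
\newtheorem{cor}[Th]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{The initial value of the fast inverse square root -- a proof by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short counting proof of the exact three-piece formula of Moroz, Walczyk, Hrynchyshyn, Holimath and Cie\'sli\'nski for the initial value in the fast inverse square root algorithm. Like their theorem, it covers all positive normal single-precision inputs and all magic constants with exponent $63$ and fractional mantissa below $1/2$. The proof starts from an input whose output is exactly $1/2$ and counts floating-point numbers from there.
\end{abstract}

\section{Introduction}

Normalizing a vector takes an inverse square root, so graphics and signal processing programs evaluate this function very often. The Newton--Raphson method computes it without division, but needs an initial value. The following well-known \textbf{C} function gets one from a shift and an integer subtraction.

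\begin{tabbing}
0000000\=122\=5678\=\kill
\>\textit{1.}\>\textbf{float} InvSqrt(\textbf{float} x)\{\\
\>\textit{2.}\>\>\textbf{float} h = 0.5f * x;\\
\>\textit{3.}\>\>\textbf{int} i = *(\textbf{int}*)\&x;\\
\>\textit{4.}\>\>i = R $-$ (i$>>$1);\\
\>\textit{5.}\>\>\textbf{float} y = *(\textbf{float}*)\&i;\\
\>\textit{6.}\>\>y = y*(1.5f $-$ h*y*y);\\
\>\textit{7.}\>\>y = y*(1.5f $-$ h*y*y);\\
\>\textit{8.}\>\>\textbf{return} y;\\
\>\textit{9.}\>\}
\end{tabbing}
The integer $R$, traditionally \texttt{0x5F3759DF}, is called the magic constant. Lines \textit{3} and \textit{5} change the type of a 32-bit word and leave its bits alone.

Lomont \cite{Lomont} analysed line \textit{4} by following the exponent and mantissa fields through the shift and the subtraction; see also \cite{Robertson}. Moroz et al.\ \cite[Theorem 3.1]{Moroz} stated an exact formula for the result, which accounts for the bit lost in the shift. They find the exponent of the output by evaluating nested integer parts, then find its mantissa in three cases and recombine the two. The formula is the basis of the improved algorithms in \cite{Walczyk}.

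The simplest earlier treatment known to us reads the bits of a number as a piecewise linear logarithm. This idea goes back to Mitchell \cite{Mitchell} and Blinn \cite{Blinn}, and Day \cite{Day} develops it for rational powers. Line \textit{4} then becomes a linear relation between two such logarithms. Day's model uses real variables and exact halving. To recover the formula of \cite{Moroz} from it, one must still restore the lost bit, locate the integer part of the output logarithm and invert that logarithm.

Our proof uses the same linear relation, together with the familiar fact that a difference of bit patterns counts floating-point numbers (see, e.g., \cite{Dawson}). What we add is the choice of origin. The parameter $t$ of \cite{Moroz} is itself a floating-point number, it has the same last bit as the input, and its output is $1/2$. When we count from $t$, the lost bit cancels and only the spacing of floating-point numbers is left to consider. No formula for the exponent or the mantissa of the output is needed.

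Sections 2 and 3 contain the whole proof. Section 4 is an application: it recovers the known parameters that minimize the relative error in exact arithmetic.

\section{Preliminaries}

Put $N=2^{23}$. By a \emph{float} we mean a positive normal single-precision number,
\begin{equation}
x=(1+m_x)2^{e_x},\qquad m_x=M_x/N,
\end{equation}
with integers $-126\le e_x\le127$ and $0\le M_x<N$. Its bits, read as an integer, give
\begin{equation}\label{code}
I_x=(127+e_x)N+M_x .
\end{equation}
In the same way we write $R=(127+e_R)N+M_R$ with $0\le M_R<N$, and $m_R=M_R/N$. Lines \textit{3}--\textit{5} produce the number $y_0$ whose bits are
\begin{equation}\label{line4}
R-\lfloor I_x/2\rfloor .
\end{equation}

Call the passage between neighbouring floats a \emph{step}. A step upwards either increases $M_x$ by one, or resets it from $N-1$ to $0$ and increases $e_x$ by one. In both cases $I_x$ grows by one. Thus
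\begin{quote}
$I_b-I_a$ is the signed number of steps from $a$ to $b$, and the interval between the floats $2^e$ and $2^{e+1}$ consists of $N$ steps of length $2^e/N$.
\end{quote}
Finally, each float can be written uniquely as $x=4^n\tilde x$, with a float $\tilde x\in[1,4)$ and an integer $|n|\le63$. We put $\tilde y_0=2^ny_0$.

\section{Explanation of the \textit{InvSqrt} code by counting}

\begin{Th}[Moroz et al.\ \cite{Moroz}]\label{main}
Suppose that
\begin{equation}\label{cond}
e_R=63,\qquad m_R<\tfrac12 .
\end{equation}
For a float $x$, let $\mu_x\in\{0,1\}$ be the parity of $M_x$ and put
\begin{equation}
t=2+4m_R+2\mu_x/N .
\end{equation}
Then $y_0$ is a float, and $\tilde y_0$ is exactly
\begin{equation}\label{formula}
\tilde y_0(\tilde x,t)=
\begin{cases}
-\frac14\tilde x+\frac34+\frac18t & \text{for } \tilde x\in[1,2),\\[1ex]
-\frac18\tilde x+\frac12+\frac18t & \text{for } \tilde x\in[2,t),\\[1ex]
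-\frac1{16}\tilde x+\frac12+\frac1{16}t & \text{for } \tilde x\in[t,4).
\end{cases}
\end{equation}
\end{Th}

\begin{proof}
First let $x\in[1,4)$. By \eqref{cond}, $R=190N+M_R$ and $2M_R+\mu_x<N$. So $t$ is the float in $[2,4)$ lying $2M_R+\mu_x$ steps above $2$, and
\[
I_t=128N+2M_R+\mu_x,\qquad R-\lfloor I_t/2\rfloor=126N=I_{1/2}.
\]
Since $I_t$ and $I_x$ have the same parity, it follows that
\begin{equation}\label{key}
R-\lfloor I_x/2\rfloor=I_{1/2}+\tfrac12(I_t-I_x).
\end{equation}
In words: \emph{when the input moves from $t$ to $x$, the output moves from $1/2$ in the opposite direction, by half as many steps.}

The input stays in $[1,4)$, so it makes fewer than $2N$ steps, and the output makes fewer than $N$. Hence every output step has length $1/(2N)$ if $x<t$, and $1/(4N)$ if $x>t$. The input steps have length $2/N$ above $2$ and $1/N$ below $2$. Multiplying half their signed number by the length of an output step, we get
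\[
y_0-\frac12=
\begin{cases}
\frac18(t-2)+\frac14(2-x) & \text{for } x\in[1,2),\\[1ex]
\frac18(t-x) & \text{for } x\in[2,t),\\[1ex]
\frac1{16}(t-x) & \text{for } x\in[t,4),
\end{cases}
\]
which is \eqref{formula}.

Multiplying $x$ by $4^n$ preserves $\mu_x$ and adds $2nN$ to $I_x$. It therefore subtracts $nN$ from \eqref{line4}, which divides $y_0$ by $2^n$. The quotient is a float because $\frac14<y_0<1$ and $|n|\le63$.
\end{proof}

In \cite{Moroz}, condition \eqref{cond} is listed at the end of the theorem as a property of the magic constant, and is imposed during the proof. A single input shows that every accurate constant has this property.

\begin{prop}\label{necessary}
Condition \eqref{cond} holds if and only if the input $x=2$ gives $y_0\in[\frac12,\frac34)$. In particular, it holds whenever this $y_0$ approximates $1/\sqrt2$ with relative error at most $6\%$.
\end{prop}

\begin{proof}
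For $x=2$ the integer \eqref{line4} is $R-64N$. It lies in $[I_{1/2},I_{3/4})=[126N,126.5N)$ exactly when $190N\le R<190.5N$, which is \eqref{cond}. Also, $\frac12<0.94/\sqrt2$ and $1.06/\sqrt2<\frac34$.
\end{proof}

The dependence of $t$ on $x$ can be removed at a small cost. This is \cite[Corollary 3.2]{Moroz}, with the sharper bound stated in \cite{Walczyk}.

\begin{cor}\label{fixed}
Assume \eqref{cond} and put $t_1=2+4m_R+2/N$. For every float $x$, the value $\tilde y_0$ differs from $\tilde y_0(\tilde x,t_1)$ by at most $1/(4N)$.
\end{cor}

\begin{proof}
As a function of $t$, expression \eqref{formula} is continuous and piecewise linear, with slopes $\frac18$ or $\frac1{16}$. Moreover, $|t_1-t|\le2/N$.
\end{proof}

\section{Application to the relative error}

Following \cite{Moroz}, we now treat $t\in(2,4)$ as a real parameter and $\tilde x\in[1,4)$ as a real variable, and we ignore round-off in the Newton--Raphson corrections. The extreme values found below are known \cite{Moroz,Walczyk,Day}. Reducing the problem to the range of a single quantity is the method of \cite{Day}.

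\subsection{Zeroth approximation}

Put $u=\sqrt{\tilde x}\,\tilde y_0(\tilde x,t)$, so that the relative error is $u-1$. The three pieces of \eqref{formula} have the form $\tilde x+2c\tilde y_0=s$, with
\[
(c,s)=(2,\,3+t/2),\quad(4,\,4+t),\quad(8,\,8+t).
\]
The inequality of arithmetic and geometric means gives $\tilde x(c\tilde y_0)^2\le(s/3)^3$. Equality holds at $\tilde x=s/3$, which in each case belongs to the piece in question.

On each piece $\log u$ is concave, so its minimum is at an endpoint. At $\tilde x=1,2,t,4$ the values of $u$ are
\[
\frac{4+t}8,\qquad\frac{\sqrt2\,(2+t)}8,\qquad\frac{\sqrt t}2,\qquad\frac{4+t}8,
\]
and the same inequality shows that the third is the least. As $u$ is continuous, its range is $[a,b]$, where
\begin{equation}
a=\frac{\sqrt t}2,\qquad b=\max_{(c,s)}\ \frac1c\Bigl(\frac s3\Bigr)^{3/2}.
\end{equation}
Both $a$ and $b$ are continuous and strictly increasing in $t$. At $t=2$ both are below $1$, while at $t=4$ we have $a=1<b<1.1$. The maximal error $\max\{1-a,b-1\}$ is therefore least exactly at the unique root $t$ of
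\begin{equation}\label{opt0}
a+b=2 .
\end{equation}

\subsection{Newton--Raphson corrections}

A correction replaces $u$ by $g(u)=\frac12u(3-u^2)$. The function $g$ increases on $(0,1]$, decreases on $[1,\sqrt3)$, and maps both intervals into $(0,1]$. So for any number $k\ge1$ of corrections, minimizing the maximal error amounts to maximizing $\min\{g(a),g(b)\}$. Now
\[
g(b)-g(a)=\tfrac12(b-a)(3-a^2-ab-b^2).
\]
As long as $a^2+ab+b^2\le3$, the minimum is $g(a)$, which increases with $t$. Beyond that point $b>1$, and the minimum is $g(b)$, which decreases. For every $k\ge1$ the optimum is thus the unique root $t$ of
\begin{equation}\label{opt1}
a^2+ab+b^2=3 .
\end{equation}

The optima \eqref{opt0} and \eqref{opt1} are evaluated in \cite{Moroz} as $t\simeq3.7309796$ and $t\simeq3.7298003$. The corresponding constants given there are \texttt{0x5F37642F} and \texttt{0x5F375A86}, both of which appear already in \cite{Lomont}.

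\section{Conclusions}

Under condition \eqref{cond}, the exact formula for the initial value follows from the identity \eqref{key} and the spacing of floats. The proof also explains the form of the answer. Each slope is minus half the ratio of an output step to an input step. The corner at $\tilde x=2$ is where the input spacing changes, and the corner at $\tilde x=t$ is where the output spacing changes. We have not revisited the minimization of the absolute error in \cite{Moroz}, which is a further application of the same formula.

\end{document}
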